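# A closed range criterion for omitting the viscosity term in linear split feasibility problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-adaptive algorithms for split feasibility and fixed point problems often contain a viscosity term that forces strong convergence. We ask whether this term is needed when the data are linear. We study the algorithm of Khuangsatung, Jailoka and Suantai, under their conditions on the remaining parameters, for a constraint $Ax\in Q$, where $A:H_1\to H_2$ is bounded and $Q$ is a closed subspace. We prove that the term can be omitted for all subspace constraints on $x$ and all linear nonexpansive mappings if and only if $A(H_1)+Q$ is closed. If this sum is not closed, there are a subspace constraint, an orthogonal operator arbitrarily close to the identity, and an initial point for which the iterates converge weakly to zero but keep almost all of their norm. For linear data, truncating the step size at any fixed level restores strong convergence. We also prove strong convergence without viscosity for even convex functions and any bounded $A$, provided that the fixed point step is absent.

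**Keywords** Proximal split feasibility problems · Fixed point problems · Self-adaptive step size · Strong convergence · Closed range

**Mathematics Subject Classification** 47H09 · 47J25 · 65J10

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $f$ and $g$ be proper, lower semicontinuous, convex functions on $H_1$ and $H_2$, respectively. The proximal split feasibility problem asks for a point of $\Gamma:=\operatorname{argmin}f\cap A^{-1}(\operatorname{argmin}g)$. Given a nonexpansive mapping $S:H_1\to H_1$ with fixed point set $F(S)$, we consider the problem of finding

$$x^*\in\Omega:=F(S)\cap\Gamma. \tag{1.1}$$

We always assume that $\Omega\ne\emptyset$.

For the indicator functions $f=i_C$ and $g=i_Q$ of closed convex sets, $\Gamma$ is the solution set of the split feasibility problem of Censor and Elfving (1994). Byrne (2002) solved that problem by the CQ algorithm

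$$x_{n+1}=P_C\big(x_n-\mu_nA^*(I-P_Q)Ax_n\big) \tag{1.2}$$

with a fixed step size in $(0,2/\|A\|^2)$. López et al. (2012) removed the need to know $\|A\|$ by computing $\mu_n$ from the current residual. Moudafi and Thakur (2014) carried this idea over to general $f$ and $g$.

Khuangsatung et al. (2019) combined such a step size with a fixed point step and a contraction $\psi$. Fix $\lambda>0$ and write

$$r_n:=(I-\operatorname{prox}_{\lambda g})Ax_n,\qquad s_n:=(I-\operatorname{prox}_{\lambda f})x_n,\qquad \theta_n^2:=\|A^*r_n\|^2+\|s_n\|^2 .$$

Their algorithm is

$$\begin{cases}y_n=\operatorname{prox}_{\lambda\mu_nf}\big(\alpha_n\psi(x_n)+(1-\alpha_n)x_n-\mu_nA^*r_n\big),\\ x_{n+1}=\beta_ny_n+(1-\beta_n)Sy_n,\end{cases} \tag{1.3}$$

where

$$\mu_n:=\frac{\rho_n}{2}\,\frac{\|r_n\|^2+\|s_n\|^2}{\theta_n^2}. \tag{1.4}$$

Their main theorem states that $\{x_n\}$ converges strongly to a solution of (1.1) under the following conditions:

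(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $0<\inf_n\beta_n\le\sup_n\beta_n<1$;

(C3) $\varepsilon\le\rho_n\le\dfrac{4(1-\alpha_n)\|r_n\|^2}{\|r_n\|^2+\|s_n\|^2}-\varepsilon$ for some $\varepsilon>0$.

For nonlinear data, some regularization is unavoidable. Hundal (2004) showed that even alternating projections need not converge strongly. Further nonlinear counterexamples were recently given by Bauschke and Tung (2026) and Bùi et al. (2026).

For linear data, the known results suggest that no regularization is needed. Cyclic projections onto subspaces converge strongly (Halperin 1962), as do the iterates of a linear averaged mapping (Baillon et al. 1978). Bauschke and Gao (2024) and Bartz et al. (2025) extended the latter theorem to variable relaxations of one linear mapping. Steepest descent, which has an adaptive step size, converges strongly for a solvable linear equation even if the range is not closed (Kammerer and Nashed 1971). Products of projections onto finitely many subspaces can diverge in norm (Paszkiewicz 2012; Kopecká and Müller 2014), but not when each projection recurs with bounded gaps (Sakai 1995). In (1.3), every operation is performed at every iteration.

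The numerical experiment of Khuangsatung et al. (2019, Example 6.1) has linear data: $f=0$, $g$ is quadratic, $S$ is a rotation, and $\psi=\delta I$ for several $\delta<1$. The excluded value $\delta=1$ removes the viscosity term. This leads to the following question.

*If the data are linear, does (1.3) converge strongly without its viscosity term?*

We show that for $g=i_Q$, with $Q$ a closed subspace, the answer is affirmative exactly when $A(H_1)+Q$ is closed. In particular, for every compact operator of infinite rank, the single equation $Ax=0$ and one orthogonal operator suffice to make strong convergence fail.

In Sect. 3, we construct a counterexample for every pair $(A,Q)$ with nonclosed sum. We also prove that bounded step sizes give strong convergence for linear data. The operators used at different iterations need not commute here, unlike those in the theorems on variable relaxations above. Section 4 contains the closed range criterion and its consequence for $\psi=\delta I$. In Sect. 5, we show that the fixed point step is essential to the counterexample: if $S=I$, strong convergence holds for all even $f$ and $g$. Section 6 gives examples.

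## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. An *orthogonal operator* is a surjective linear isometry.

The following facts can be found in Bauschke and Combettes (2017). For $t>0$, both $\operatorname{prox}_{tf}$ and $I-\operatorname{prox}_{tf}$ are firmly nonexpansive, and the fixed points of $\operatorname{prox}_{tf}$ are the minimizers of $f$. If $y=\operatorname{prox}_{tf}u$ and $f(z)<\infty$, then

$$\|y-z\|^2\le\|u-z\|^2-\|u-y\|^2-2t\big(f(y)-f(z)\big). \tag{2.1}$$

The function $x\mapsto\min_v\{tf(v)+\frac12\|x-v\|^2\}$ is convex and differentiable, with gradient $I-\operatorname{prox}_{tf}$.

**Definition 2.1** A function $f$ is *quadratic* if there are a closed subspace $C$ and a bounded self-adjoint operator $V\ge0$ on $C$ such that $f(x)=\frac12\langle Vx,x\rangle$ on $C$ and $f=+\infty$ elsewhere. The data of (1.1) are *linear* if $f$ and $g$ are quadratic and $S$ is linear.

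The zero function and indicator functions of closed subspaces are quadratic. For quadratic $f$, we have $\operatorname{prox}_{tf}=(I+tV)^{-1}P_C$. By the spectral theorem, the self-adjoint operators $K_t:=I-\operatorname{prox}_{\lambda tf}$ satisfy

$$0\le K_t\le I,\qquad \min\{1,t\}K_1\le K_t\le\max\{1,t\}K_1 . \tag{2.2}$$

**Lemma 2.2** *Let $Q$ be a closed subspace of $H_2$ and let $B=A^*(I-P_Q)A$. If $A(H_1)+Q$ is closed, there is $c>0$ such that $\|Bx\|^2\ge c\langle Bx,x\rangle$ for all $x$. Otherwise, the spectrum of $B$ contains arbitrarily small positive numbers.*

**Proof** The space $A(H_1)+Q$ is the orthogonal sum of $Q$ and the range of $U:=(I-P_Q)A$. This range is closed if and only if $U$ is bounded below on $(\ker U)^\perp$. Equivalently, the spectrum of $B=U^*U$ misses some interval $(0,c)$, and then $B^2\ge cB$. ∎

**Lemma 2.3** (Abel–Dini) *If $\mu_n>0$ and $\sum_n\mu_n=\infty$, then $\sum_n\mu_n/(\mu_1+\dots+\mu_n)=\infty$.*

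## 3 Main results

We study (1.3) with $\alpha_n=0$.

**Algorithm 3.1** Choose $x_1\in H_1$, $\{\rho_n\}\subset(0,4)$ and $\{\beta_n\}\subset(0,1)$. With $\mu_n$ given by (1.4), compute

$$u_n=x_n-\mu_nA^*r_n,\qquad y_n=\operatorname{prox}_{\lambda\mu_nf}u_n,\qquad x_{n+1}=\beta_ny_n+(1-\beta_n)Sy_n. \tag{3.1}$$

For this algorithm, (C3) is read with $\alpha_n=0$. Firm nonexpansiveness gives

$$\langle A^*r_n,x_n-p\rangle\ge\|r_n\|^2\qquad(p\in\Gamma). \tag{3.2}$$

Thus $\theta_n=0$ only if $x_n\in\Gamma$. At such an index, here and in (1.3), we put $\mu_n=1$ and do not impose (C3).

Condition (C3) implies

$$\mu_n\ge\frac{\varepsilon}{2\max\{1,\|A\|^2\}},\qquad \mu_n\theta_n^2\le\Big(2-\frac\varepsilon2\Big)\|r_n\|^2. \tag{3.3}$$

(In particular, $\mu_n$ cannot tend to zero, although this is asserted within the proof of Theorem 3.2 of Khuangsatung et al. (2019). We do not use that theorem.) By (3.2) and (3.3),

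$$\|x_{n+1}-p\|^2\le\|u_n-p\|^2\le\|x_n-p\|^2-\frac\varepsilon2\mu_n\|r_n\|^2\qquad(p\in\Omega). \tag{3.4}$$

Our main theorem is the following.

**Theorem 3.2** *Let $Q$ be a closed subspace of $H_2$ such that $A(H_1)+Q$ is not closed, and let $\sigma,\tau\in(0,1)$. There exist a closed subspace $C\subset H_1$ and an orthogonal operator $S$ on $H_1$, with*

$$C\cap A^{-1}(Q)=\{0\},\qquad S(C)=C,\qquad\|S-I\|\le\tau,$$

*that have the following property. For any sequences with $2\sigma\le\rho_n<4$ and $0<\beta_n\le1-\sigma$, there is a nonzero $x_1\in C$ for which Algorithm 3.1, with $f=i_C$ and $g=i_Q$, satisfies $x_n\rightharpoonup0$ and*

$$x_n\in C,\qquad\theta_n\ne0,\qquad\|x_n\|\ge(1-\tau)\|x_1\|\qquad\text{for all }n.$$

*The Cesàro means of $\{x_n\}$ do not converge strongly either.*

Since $s_n=0$ along this sequence, (C3) holds whenever $\sup_n\rho_n<4$.

As in Hundal (2004) and Kopecká and Müller (2014), the iterates will make successive quarter turns through an orthonormal sequence $\{e_k\}$, with summable losses. Here the turns are controlled by the step size. During the turn from $e_k$ to $e_{k+1}$, the iterate has very small components along $e_0,\dots,e_{k-1}$. They dominate the denominator of (1.4), so the gradient step hardly reduces the component along $e_k$. The same step amplifies these small components by just enough to stop $S$ from turning the iterate back towards $e_{k-1}$. We obtain this balance from a linear boundary value problem and Brouwer's fixed point theorem.

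**Proof** Put $B=A^*(I-P_Q)A$, $\gamma_n=1-\beta_n\in[\sigma,1]$ and $\Lambda=18/\sigma^2$. All constants in $O(\cdot)$ depend only on $\sigma$. Let $a_0>0$ be sufficiently small, depending only on $\sigma$ and $\tau$. For $k\ge1$, define $a_k=a_{k-1}^{3/2}$ and $\eta_k=a_k^{1/3}$. Then

$$\frac{a_k}{a_{k-1}}=\frac{a_{k-1}^2}{a_k}=\eta_k,\qquad\sum_{k\ge1}\eta_k=O(\eta_1). \tag{3.5}$$

We divide the proof into four steps.

*Step 1. Construction of $C$ and $S$.* By Lemma 2.2, there are numbers $\xi_j>0$, $j\ge0$, with $2\xi_j\le a_j^8\xi_{j-1}$ for $j\ge1$, such that the spectral subspace of $B$ for $[\xi_j,2\xi_j]$ contains a unit vector $e_j$. These subspaces are mutually orthogonal and invariant under $B$. The numbers $b_j=\langle Be_j,e_j\rangle>0$ satisfy

$$b_j\le a_j^8b_{j-1}\quad(j\ge1),\qquad b_j^2\le\|Be_j\|^2\le2b_j^2\quad(j\ge0).$$

Let $C$ be the closed span of the $e_j$. Write $x(j)=\langle x,e_j\rangle$, and let $P_k$ be the projection onto $\operatorname{span}\{e_0,\dots,e_{k-1}\}$. Define $D$ on $C$ by $De_j=b_je_j$. For $x\in C$,

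$$P_CBx=Dx,\qquad\langle Bx,x\rangle=\sum_jb_jx(j)^2,\qquad\|Dx\|^2\le\|Bx\|^2\le2\|Dx\|^2. \tag{3.6}$$

In particular, $C\cap A^{-1}(Q)=C\cap\ker B=\{0\}$.

Put $c_j=(1-a_j^2)^{1/2}$. Let $G_j$ be the rotation that fixes $\{e_j,e_{j+1}\}^\perp$ and satisfies

$$G_je_j=c_je_j+a_je_{j+1},\qquad G_je_{j+1}=-a_je_j+c_je_{j+1}.$$

Since $\|G_j-I\|\le2a_j$, the limit $S=\lim_{j\to\infty}G_j\cdots G_1G_0$ exists in operator norm. It is orthogonal, $S(C)=C$, and $\|S-I\|\le4a_0\le\min\{\tau,1/2\}$.

Applying the rotations in order to a vector $y$, we obtain

$$(Sy)(j)=c_jq_j-a_jy(j+1),\qquad q_0=y(0),\quad q_{j+1}=a_jq_j+c_jy(j+1).$$

Here $q_j$ depends only on $P_{j+1}y$, and $|q_j|\le\|P_{j+1}y\|$. Hence, for $k,j\ge1$,

$$P_kSy=P_kSP_ky-a_{k-1}y(k)e_{k-1}, \tag{3.7}$$

$$\begin{aligned}(Sy-y)(j)&=a_{j-1}q_{j-1}-a_jy(j+1)+O(a_{j-1}^2\|y\|),\\ q_j&=y(j)+O(a_{j-1}\|y\|).\end{aligned} \tag{3.8}$$

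Let $T_n=I+\gamma_n(S-I)$. A sequence of nonzero vectors in $C$ is generated by Algorithm 3.1 precisely when

$$y_n=(I-\mu_nD)x_n,\qquad x_{n+1}=T_ny_n, \tag{3.9}$$

and

$$\mu_n\|Bx_n\|^2=\frac{\rho_n}2\langle Bx_n,x_n\rangle. \tag{3.10}$$

*Step 2. A linear problem with prescribed step sizes.* Put $n_1=1$, and let $n_{k+1}>n_k$ be the least integer such that $a_k\sum_{i=n_k}^{n_{k+1}-1}\gamma_i\ge\pi/2$. For $n\in I_k:=\{n_k,\dots,n_{k+1}-1\}$, set $t_n=a_k\sum_{i=n}^{n_{k+1}-1}\gamma_i$. Then

$$\sigma a_k(n_{k+1}-n)\le t_n\le\frac\pi2+a_k,\qquad t_{n_k}\ge\frac\pi2,\qquad\frac1{a_k}\le n_{k+1}=O\Big(\frac1{a_k}\Big). \tag{3.11}$$

Fix $N\ge1$. Let $\mathcal M_N$ be the compact box of all finite sequences $\mu=(\mu_n)_{n<n_{N+1}}$ such that

$$\Lambda^{-1}a_{k-1}^2\le\mu_nb_k\le\Lambda a_{k-1}^2\qquad(n\in I_k,\ 1\le k\le N). \tag{3.12}$$

For $\mu\in\mathcal M_N$ and $n\in I_k$, the decay of $\{b_j\}$ gives

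$$\mu_nb_j\ge2a_k^{-6}\quad(j<k),\qquad\mu_nb_j\le a_j^8\quad(j>k). \tag{3.13}$$

In particular, $|1-\mu_nb_j|\ge1/2$ for every $j$.

For the moment we disregard (3.10). Consider any nonzero solution $x_1,\dots,x_{n_{N+1}}$ of (3.9) with

$$x_1\in\operatorname{span}\{e_0,\dots,e_{N+1}\},\qquad P_{N+1}x_{n_{N+1}}=0. \tag{3.14}$$

Scale it so that $\max_n\|y_n\|=1$ and $x_1(1)\ge0$. Then $\|x_n\|\le2$ for all $n$. For $n\in I_k$, we estimate three groups of coordinates.

*Coordinates below $k$.* Since $y_n(j)=(1-\mu_nb_j)x_n(j)$, (3.13) and the terminal condition in (3.14) imply

$$\|P_kx_n\|\le a_k^6\qquad(n_k\le n\le n_{N+1},\ 1\le k\le N+1). \tag{3.15}$$

For $n\in I_k$, (3.7) gives

$$P_kx_{n+1}=P_kT_nP_ky_n-\gamma_na_{k-1}y_n(k)e_{k-1}.$$

As $\|T_n\|\le1$ and $\|T_n-I\|\le1/2$, the norm of $P_kT_nP_ky_n$ lies between $\frac12\|P_ky_n\|$ and $\|P_ky_n\|$. Therefore

$$\sigma a_{k-1}|y_n(k)|-a_k^6\le\|P_ky_n\|\le2a_{k-1}|y_n(k)|+2a_k^6. \tag{3.16}$$

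*Coordinates $k$ and $k+1$.* Apply (3.8) to $y=y_n$. By (3.16), $q_{k-1}=O(a_{k-1})$. Using also (3.5), (3.12) and (3.13), we get

$$\begin{aligned}x_{n+1}(k)&=x_n(k)-\gamma_na_kx_n(k+1)+O(a_k\eta_k),\\ x_{n+1}(k+1)&=x_n(k+1)+\gamma_na_kx_n(k)+O(a_k\eta_k).\end{aligned}$$

Thus this pair of coordinates is rotated through the angle $\gamma_na_k$, up to an error $O(a_k\eta_k)$.

Put $m_k=x_{n_k}(k)$. By (3.15), the pair equals $(0,m_{k+1})+O(a_{k+1}^6)$ at time $n_{k+1}$. Rotate backwards and add the errors. In view of (3.11), this gives

$$\big(x_n(k),x_n(k+1)\big)=m_{k+1}(\sin t_n,\cos t_n)+O(\eta_kt_n)\qquad(n\in I_k). \tag{3.17}$$

Taking $n=n_k$, we find

$$m_k=m_{k+1}+O(\eta_k),\qquad x_{n_k}(k+1)=O(\eta_k)\qquad(1\le k\le N). \tag{3.18}$$

*Coordinates above $k+1$.* For $n\in I_k$ and $j\ge k+2$, (3.8) and (3.13) give $x_{n+1}(j)-x_n(j)=O(a_{j-1})$. Hence, for fixed $j\ge2$, the coordinate $x_n(j)$ varies by $O(a_{j-1}n_{j-1})=O(\eta_{j-1})$ over the times $n\le\min\{n_{j-1},n_{N+1}\}$. If $j\le N+1$, its value at time $n_{j-1}$ is $O(\eta_{j-1})$ by (3.18). If $j>N+1$, its initial value is zero. In both cases,

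$$x_n(j)=O(\eta_{j-1})\qquad\big(j\ge2,\ n\le\min\{n_{j-1},n_{N+1}\}\big). \tag{3.19}$$

For $n\in I_k$, let $w_n=(\sin t_n)e_k+(\cos t_n)e_{k+1}$. The three groups of estimates give

$$\|x_n-m_1w_n\|=O(\eta_1),\qquad\|y_n-x_n\|=O(a_{k-1})=O(\eta_1).$$

Since $\max_n\|y_n\|=1$ and $m_1\ge0$, we conclude that

$$m_k=1+O(\eta_1)\quad(1\le k\le N+1),\qquad\|x_n-w_n\|=O(\eta_1)\quad(n<n_{N+1}). \tag{3.20}$$

In particular, every nonzero solution of (3.9) and (3.14) has $x_1(1)\ne0$. The conditions $P_{N+1}x_{n_{N+1}}=0$ and $x_1(1)=1$ are $N+2$ linear equations for the $N+2$ coordinates of $x_1$. We have just shown that the corresponding homogeneous system has only the zero solution. Hence (3.9) and (3.14) have exactly one solution with $x_1(1)=1$. By Cramer's rule, it depends continuously on $\mu\in\mathcal M_N$.

*Step 3. The step sizes can be made self-adaptive.* For this solution, define

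$$\Psi_n(\mu)=\frac{2\mu_n^2\|Bx_n\|^2}{\rho_n\langle Bx_n,x_n\rangle}\qquad(n<n_{N+1}).$$

The denominator is positive by (3.6) and (3.20), so $\Psi$ is continuous. We show that $\Psi(\mathcal M_N)\subset\mathcal M_N$. The quotient does not change when the solution is rescaled, so we may use the normalization of Step 2.

Let $n\in I_k$. Since $\sin t\ge0.6\,t$ on $[0,1.6]$, (3.11), (3.17) and (3.20) imply

$$x_n(k)\ge t_n/2\ge\sigma a_k/2. \tag{3.21}$$

For $j<k$, we have $\mu_nb_j|x_n(j)|\le2|y_n(j)|$ and $|x_n(j)|\le a_k^6|y_n(j)|$. Thus

$$\sum_{j\ne k}b_jx_n(j)^2\le\frac{2a_k^6}{\mu_n}+4b_{k+1}=O(b_ka_k^4).$$

By (3.21) and the smallness of $a_0$,

$$b_kx_n(k)^2\le\langle Bx_n,x_n\rangle\le2b_kx_n(k)^2. \tag{3.22}$$

Next, $\mu_nDx_n=x_n-y_n$. It follows from (3.12), (3.13) and (3.15) that

$$\|\mu_nDx_n\|=\|P_ky_n\|+O\big(a_{k-1}^2x_n(k)+a_k^6\big).$$

We also have $y_n(k)=(1+O(a_{k-1}^2))x_n(k)$ and $a_{k-1}x_n(k)\ge\sigma a_k^2/2$. Hence (3.16) yields

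$$\frac\sigma2a_{k-1}x_n(k)\le\|\mu_nDx_n\|\le3a_{k-1}x_n(k). \tag{3.23}$$

Combining (3.6), (3.22), (3.23) and $\sigma\le\rho_n/2\le2$, we obtain

$$\frac{\sigma^2}{16}a_{k-1}^2\le b_k\Psi_n(\mu)\le\frac{18}\sigma a_{k-1}^2 .$$

Therefore $\Psi(\mu)\in\mathcal M_N$. By Brouwer's theorem, $\Psi$ has a fixed point. Since $\mu_n>0$, the equation $\Psi_n(\mu)=\mu_n$ is exactly (3.10).

*Step 4. Passage to the limit.* For each $N$, take such a fixed point $\mu^{(N)}$ and its solution $\{x_n^{(N)}\}$, normalized as in Step 2. By (3.19) and (3.5), the points $x_1^{(N)}$ lie in a norm compact set. By (3.12), each $\mu_n^{(N)}$ lies in a compact interval independent of $N$.

Along a diagonal subsequence, the initial points and all the step sizes converge. By (3.9), $x_n^{(N)}$ then converges in norm for every $n$. The limit sequence $\{x_n\}\subset C$ satisfies (3.9), (3.10), and

$$\|x_n-w_n\|=O(\eta_1)\quad(n\ge1),\qquad\|P_kx_n\|\le a_k^6\quad(n\ge n_k).$$

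The first estimate gives $\|x_n\|\ge(1-\tau)\|x_1\|>0$. Hence $Bx_n\ne0$, and $\{x_n\}$ is generated by Algorithm 3.1. The sequence is bounded, so the second estimate gives $x_n\rightharpoonup0$.

Finally, $\langle x_n,e_k+e_{k+1}\rangle\ge1/2$ for $n\in I_k$, and $n_k/n_{k+1}\to0$ by (3.11). The mean of the first $n_{k+1}-1$ iterates therefore has inner product at least $1/2-o(1)$ with $e_k+e_{k+1}$. The means converge weakly to zero, so they do not converge strongly. ∎

The step sizes in this construction tend to infinity. The next theorem shows that a linear counterexample must have unbounded step sizes. Its proof compares the iteration with a dissipative semigroup, a device familiar from systems with time-dependent damping (see Hante et al. 2012).

**Theorem 3.3** *Let the data be linear, put $B=A^*(I-\operatorname{prox}_{\lambda g})A$, and assume (C2). Let $\{x_n\}$ satisfy (3.1) with any step sizes such that, for some $\eta>0$ and all $n$,*

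$$0<\inf_j\mu_j\le\sup_j\mu_j<\infty,\qquad\mu_n\|Bx_n\|^2\le(2-\eta)\langle Bx_n,x_n\rangle. \tag{3.24}$$

*Then $\{x_n\}$ converges strongly to $P_\Omega x_1$.*

**Proof** Put $\gamma_n=1-\beta_n$, $R=I-S$ and $L=B+K_1+R$. The letter $M$ denotes constants independent of the indices and of the test vectors. Since $S$ and $S^*$ are nonexpansive,

$$\max\{\|Rv\|^2,\|R^*v\|^2\}\le2\langle Rv,v\rangle .$$

Thus $B$, $K_1$ and $R$ have nonnegative quadratic forms, and $[v]:=\langle Lv,v\rangle^{1/2}$ is a continuous seminorm. By (2.2), each of the vectors

$$Bv,\quad K_{\mu_n}v,\quad Rv,\quad R^*v,\quad Lv,\quad L^*v$$

has norm at most $M[v]$. Consequently, $\ker L=\ker L^*=\{v:[v]=0\}=\Omega$.

The iteration reads

$$u_n=x_n-\mu_nBx_n,\qquad y_n=u_n-K_{\mu_n}u_n,\qquad x_{n+1}=y_n-\gamma_nRy_n .$$

Every increment is orthogonal to $\Omega$, so $P_\Omega x_n=P_\Omega x_1$. Expanding the three squared norms gives

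$$\|x_{n+1}\|^2\le\|x_n\|^2-\eta\mu_n\langle Bx_n,x_n\rangle-\langle K_{\mu_n}u_n,u_n\rangle-2\beta_n\gamma_n\langle Ry_n,y_n\rangle .$$

The three subtracted terms are therefore summable. So are $\|x_n-u_n\|^2$ and $\|u_n-y_n\|^2$, which are bounded by multiples of the first two. We may thus replace $u_n$ and $y_n$ by $x_n$ in the quadratic forms without losing summability. By (2.2), (3.24) and (C2),

$$\sum_n[x_n]^2<\infty. \tag{3.25}$$

Next, write $e^{-\gamma_nL}=I-\gamma_nL+LW_nL$, where $\sup_n\|W_n\|<\infty$. The vector $d_n:=x_{n+1}-e^{-\gamma_nL}x_n$ equals

$$(\gamma_n-\mu_n)Bx_n+\gamma_nK_1x_n-K_{\mu_n}u_n+\gamma_nR(x_n-y_n)-LW_nLx_n .$$

Both $[u_n]$ and $\|x_n-y_n\|$ are at most $M[x_n]$. In $\langle d_n,v\rangle$, apply the Cauchy–Schwarz inequality for nonnegative self-adjoint operators to the first three terms. In the last two terms, move the leftmost operator to $v$. This gives

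$$|\langle d_n,v\rangle|\le M[x_n][v]\qquad(v\in H_1). \tag{3.26}$$

The semigroups $e^{-tL}$ and $e^{-tL^*}$ are nonexpansive. Since $\|e^{-tL^*}v-v\|\le t\|L^*v\|\le Mt[v]$, there is $t_0>0$ such that $[e^{-tL^*}v]\ge[v]/2$ for all $v$ and $0\le t\le t_0$. Hence, for some $c>0$,

$$\|v\|^2-\|e^{-\gamma_nL^*}v\|^2=2\int_0^{\gamma_n}[e^{-tL^*}v]^2\,dt\ge c[v]^2. \tag{3.27}$$

Fix $n<m$ and a unit vector $v$. Put $v_m=v$ and $v_j=e^{-\gamma_jL^*}v_{j+1}$ for $n\le j<m$. By (3.27), $\sum_{j=n}^{m-1}[v_{j+1}]^2\le1/c$. Moreover,

$$\big\langle x_m-e^{-(\gamma_n+\dots+\gamma_{m-1})L}x_n,v\big\rangle=\sum_{j=n}^{m-1}\langle d_j,v_{j+1}\rangle .$$

It follows from (3.26) that

$$\big\|x_m-e^{-(\gamma_n+\dots+\gamma_{m-1})L}x_n\big\|\le M\Big(\sum_{j\ge n}[x_j]^2\Big)^{1/2}. \tag{3.28}$$

For any $v$, the function $t\mapsto\|e^{-tL}Lv\|$ is nonincreasing and is bounded by the square integrable function $M[e^{-tL}v]$. It therefore tends to zero. The range of $L$ is dense in $\Omega^\perp$, so $e^{-tL}x\to P_\Omega x$ for every $x$.

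Letting $m\to\infty$ in (3.28), we see that $\limsup_m\|x_m-P_\Omega x_1\|$ is at most the right-hand side. By (3.25), this tends to zero as $n\to\infty$. ∎

Condition (3.24) holds for every constant step size $\mu>0$ with $\mu\|A\|^2<2$. It also holds for the following modification, which needs no knowledge of $\|A\|$.

**Corollary 3.4** *Let the data be linear and let $\bar\mu>0$. Replace $\mu_n$ by $\min\{\mu_n,\bar\mu\}$ in Algorithm 3.1. If (C2) and (C3) hold, then $\{x_n\}$ converges strongly to $P_\Omega x_1$.*

**Proof** We have $A^*r_n=Bx_n$, and $\|r_n\|^2\le\langle Bx_n,x_n\rangle$ by (3.2). Hence (3.3) implies (3.24) for the truncated step sizes. ∎

## 4 Convergence theorems for split feasibility problems

In this section, $Q$ is a closed subspace of $H_2$ and $g=i_Q$. We first answer the question of the introduction.

**Theorem 4.1** *Fix a sequence $\{\beta_n\}$ satisfying (C2) and a sequence $\{\rho_n\}$ with $0<\inf_n\rho_n\le\sup_n\rho_n<4$. The following statements are equivalent.*

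*(a) The subspace $A(H_1)+Q$ is closed.*

*(b) For every quadratic $f$ and every linear nonexpansive $S$, each sequence generated by Algorithm 3.1 along which (C3) holds converges strongly to $P_\Omega x_1$.*

*(c) For every closed subspace $C$, every orthogonal operator $S$ with $S(C)=C$, and every $x_1\in C$, Algorithm 3.1 with $f=i_C$ converges strongly.*

**Proof** Assume (a). By Lemma 2.2, $\|A^*r_n\|^2\ge c\|r_n\|^2$, and so $\mu_n\le2\max\{1,1/c\}$. Truncation at this level changes nothing, and Corollary 3.4 gives (b).

In the setting of (c), all iterates belong to $C$. Thus $s_n=0$ and (C3) holds, so (b) implies (c). Finally, (c) implies (a) by Theorem 3.2. ∎

For $Q=\{0\}$, condition (a) says that $A$ has closed range.

We now restore the viscosity term, using the contractions tested by Khuangsatung et al. (2019).

**Theorem 4.2** *Let $\psi=\delta I$ with $0\le\delta<1$, and let $\{\alpha_n\}\subset[0,1)$. Assume (C2) and $\varepsilon\le\rho_n\le4(1-\alpha_n)-\varepsilon$ for some $\varepsilon>0$. Put*

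$$\pi_n=\prod_{j<n}\big(1-(1-\delta)\alpha_j\big).$$

*Consider (1.3) with $f=i_C$, where $C$ is a closed subspace, and with $S$ linear and nonexpansive.*

*(i) If $A(H_1)+Q$ is closed and (C3) holds, then $x_n/\pi_n\to P_\Omega x_1$ strongly. In particular, $\{x_n\}$ converges strongly to a point of $\Omega$, and $\|x_n\|=o(\pi_n)$ when $\Omega=\{0\}$.*

*(ii) If $A(H_1)+Q$ is not closed and $\tau\in(0,1)$, there are $C$, an orthogonal $S$ and $x_1\ne0$ such that $\Omega=\{0\}$, (C3) holds, $x_n\rightharpoonup0$, and*

$$(1-\tau)\pi_n\|x_1\|\le\|x_n\|\le\pi_n\|x_1\|\qquad(n\ge1).$$

*This sequence converges strongly if and only if $\sum_n\alpha_n=\infty$.*

**Proof** Put $\kappa_n=1-(1-\delta)\alpha_n$ and $\tilde x_n=x_n/\pi_n$. The quotient in (1.4) does not change when $x_n$ is rescaled. Hence $\{x_n\}$ satisfies (1.3) if and only if $\{\tilde x_n\}$ is generated by Algorithm 3.1 with $\tilde\rho_n=\rho_n/\kappa_n$.

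Since $1-\alpha_n\le\kappa_n\le1$, we have $\varepsilon\le\tilde\rho_n\le4-\varepsilon$, and (C3) passes from $\{x_n\}$ to $\{\tilde x_n\}$. Thus (i) follows from Theorem 4.1.

For (ii), apply Theorem 3.2 with the sequence $\{\tilde\rho_n\}$. Condition (C3) holds because $s_n=0$, and the upper bound follows from (3.4) with $p=0$. Finally, $\pi_n\to0$ if and only if $\sum_n\alpha_n=\infty$. ∎

## 5 Convergence theorem for even functions

When $S=I$, Algorithm 3.1 is the split proximal algorithm of Moudafi and Thakur (2014) with the step size (1.4). We show that neither a closed range nor linearity is then needed, provided that $f$ and $g$ are even.

The use of evenness goes back to Bruck (1975) for gradient flows and to Brézis and Lions (1978) for the proximal point algorithm. Our explicit step sizes may be unbounded, so we cannot rely on a decrease of the function values. We use the term $\|s_n\|^2$ in the denominator of (1.4) instead.

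**Theorem 5.1** *Let $S=I$ and let $f$ and $g$ be even. If (C3) holds, then the sequence generated by Algorithm 3.1 converges strongly to a point of $\Gamma$.*

**Proof** Both functions attain their minimum at $0$, and we may assume that $f(0)=g(0)=0$. Define

$$\varphi(x)=\min_v\Big\{\lambda g(v)+\tfrac12\|Ax-v\|^2\Big\},\qquad\chi(x)=\min_v\Big\{\lambda f(v)+\tfrac12\|x-v\|^2\Big\}.$$

These functions are nonnegative, even and convex, with $\nabla\varphi(x_n)=A^*r_n$ and $\nabla\chi(x_n)=s_n$. The zero set of $E:=\varphi+\chi$ is $\Gamma$. By (3.3) and (3.4), the limit $\ell=\lim_n\|x_n\|$ exists and

$$\sum_n\mu_n^2\big(\|A^*r_n\|^2+\|s_n\|^2\big)\le2\sum_n\mu_n\|r_n\|^2<\infty. \tag{5.1}$$

For any $z$ with $f(z)<\infty$, the convexity of $\varphi$ and (2.1) give

$$\begin{aligned}\|x_{n+1}-z\|^2\le{}&\|x_n-z\|^2+\mu_n^2\theta_n^2-\|u_n-x_{n+1}\|^2\\&+2\mu_n\big(\varphi(z)+\lambda f(z)-\varphi(x_n)-\lambda f(x_{n+1})\big).\end{aligned} \tag{5.2}$$

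Taking $z=0$ shows that $\mu_n\varphi(x_n)$, $\mu_nf(x_{n+1})$ and $\|u_n-x_{n+1}\|^2$ are summable. By (5.1), so is $\|x_n-x_{n+1}\|^2$. Since $\chi$ is convex and $\chi\le\lambda f$,

$$\mu_n\chi(x_n)\le\lambda\mu_nf(x_{n+1})+\mu_n\|s_n\|\,\|x_n-x_{n+1}\|.$$

The right-hand side is summable by (5.1) and the Cauchy–Schwarz inequality. Thus $\sum_n\mu_nE(x_n)<\infty$.

By (3.3) and Lemma 2.3, there is an infinite set $J\subset\mathbb N$ such that

$$(\mu_1+\dots+\mu_m)E(x_m)\to0\qquad(m\to\infty,\ m\in J).$$

We may assume that $x_m\rightharpoonup p$ along $J$. Weak lower semicontinuity gives $E(p)=0$, so $p\in\Gamma$.

Let $z_m=\operatorname{prox}_{\lambda f}x_m=x_m-s_m$. By (3.3) and (5.1), $z_m-x_m\to0$. We have $\lambda f(z_m)+\frac12\|s_m\|^2=\chi(x_m)$ and

$$\varphi(z_m)\le\lambda g(Ax_m-r_m)+\tfrac12\|r_m-As_m\|^2\le2\varphi(x_m)+2\|A\|^2\chi(x_m).$$

Hence $\varphi(z_m)+\lambda f(z_m)\le ME(x_m)$, where $M=2+2\|A\|^2$. By evenness, the same bound holds at $-z_m$. Summing (5.2) from $n$ to $m-1$ with $z=-z_m$, we obtain

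$$\|x_m+z_m\|^2\le\|x_n+z_m\|^2+\sum_{j\ge n}\mu_j^2\theta_j^2+2M(\mu_1+\dots+\mu_m)E(x_m).$$

Letting $m\to\infty$ in $J$ gives

$$4\ell^2\le\|x_n\|^2+2\langle x_n,p\rangle+\ell^2+\sum_{j\ge n}\mu_j^2\theta_j^2 .$$

Now let $n\to\infty$ in $J$. We get $\ell\le\|p\|$, and so $x_n\to p$ strongly along $J$. By (3.4), $\|x_n-p\|$ is nonincreasing. Therefore the whole sequence converges strongly to $p$. ∎

## 6 Examples

In the following two situations, the subspace constraint in Theorem 3.2 can be removed.

**Example 6.1** Let $A$ be any compact operator of infinite rank, for instance

$$(Ax)(t)=\int_0^tx(s)\,ds\quad\text{on }L^2([0,1]),$$

and let $Q=\{0\}$. The range of $A$ is not closed. In Step 1 of the proof of Theorem 3.2, we may take the $e_j$ to be eigenvectors of $A^*A$. Then $A^*A(C)\subset C$, and the same iterates are generated with $f=0$.

Hence there is an orthogonal operator $S$, arbitrarily close to $I$, such that the iteration

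$$x_{n+1}=\frac{I+S}2\Big(x_n-\frac{\|Ax_n\|^2}{\|A^*Ax_n\|^2}A^*Ax_n\Big)$$

fails to converge strongly from some initial point. Strong convergence from every initial point is recovered by truncating the step size (Corollary 3.4) or by replacing $S$ with $I$ (Theorem 5.1).

**Example 6.2** Let $H_1=H_2=L^2([0,1])$ and $Q=\{0\}$. We take the operator $(Ax)(t)=3tx(t)$ from Example 6.3 of Khuangsatung et al. (2019), and the parameters

$$\alpha_n=\frac1{n+1},\qquad\beta_n=\frac12,\qquad\rho_n=\frac{2n}{n+1},\qquad\psi=\delta I$$

from their Example 6.1. The operator $A$ is injective and its range is not closed. The hypotheses of Theorem 4.2 hold with $\varepsilon=1$.

Let $C$, $S$ and $x_1$ be given by Theorem 4.2(ii), and define the orthogonal operator $S'=SP_C-(I-P_C)$. Since $I+S'=(I+S)P_C$, the same sequence is generated with $f=0$ and $S'$ in place of $S$. Moreover,

$$\pi_n=\prod_{j<n}\frac{j+\delta}{j+1}$$

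lies between two positive multiples of $n^{\delta-1}$.

Thus, for each $\delta\in[0,1)$, there are an orthogonal operator and an initial point for which (1.3), with $f=0$, has error of exact order $n^{-(1-\delta)}$. Up to the factor $1-\tau$, the whole decrease of the error is due to the contraction.

**Remark 6.3** The initial point in Theorem 3.2 is specially chosen, and we make no claim about typical initial points. The construction also uses the rotational part of $S$. We do not know whether a linear counterexample exists with $S$ self-adjoint.
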